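\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\title{The Redundancy Needed for Error Correction with $l_p$ Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Xu and Tang showed that $l_p$-minimization ($0<p\le1$) with an $m\times n$ Gaussian coding matrix corrects any fraction of errors below a threshold $\rho^*(p)$, provided that $m/n$ exceeds an unspecified constant. We determine this constant up to absolute factors: coming within $\epsilon$ of $\rho^*(p)$ takes $m/n\asymp1/\epsilon+p^2/\epsilon^2$. We then give sharp thresholds in the opposite regime $m/n\to1$. With $k=m-n$ and fixed $p<1$, the number of correctable errors is $(\tau^*(p)+o(1))k/\ln(m/k)$, where $\tau^*(p)$ solves an explicit scalar equation. For $p\to0$ we find the whole transition from this law to the limit $k/2$. We also give the sharp high-rate threshold for errors with prescribed support and signs. There every $p<1$ outperforms $p=1$, which reverses the order known at low rate.
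\end{abstract}

\section{Introduction}
A message $f\in\mathbf R^n$ is encoded by an $m\times n$ matrix $A$ with $m>n$, and is received as $y=Af+e$. The error vector $e$ has few nonzero entries and is otherwise unrestricted. For $0<p\le1$, the $l_p$ decoder solves
\begin{equation}\label{eq:lp}
\min_{x\in\mathbf R^n}\|y-Ax\|_p^p .
\end{equation}
Let $s_p$ be the largest $s$ such that $f$ is the only minimizer, for all $f$ and all $e$ with at most $s$ nonzero entries. Throughout, $A$ has i.i.d.\ $N(0,1)$ entries. We write $R=n/m$ for the rate, $k=m-n$ for the redundancy, and $L=\ln(m/k)$.

For $p=1$, problem (\ref{eq:lp}) is the linear program of \cite{CT}, and \cite{DMT} showed that $s_1/m$ approaches $0.239\ldots$ at low rate. The main theorem of \cite{WXT} extends this to a threshold $\rho^*(p)$, which rises to $1/2$ as $p$ decreases to $0$. It states that a fraction $\rho^*(p)-\epsilon$ is corrected once $m/n$ exceeds a constant depending on $p$ and $\epsilon$. The constant produced by that proof grows at least like $\epsilon^{-2/p}$. For $p=1$, \cite{KP} obtained $O(\epsilon^{-2})$.

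At high rate, \cite{DT} showed that $l_1$-minimization corrects about $k/(2\ee L)$ arbitrary errors, and about $k/(2L)$ errors with prescribed support and signs. For $p<1$, the sufficient condition of \cite{CS} and the necessary condition of \cite{FPRU} give $s_p$ only up to constant factors. Lower bounds at each rate are computed in \cite{WXT2,Sto}, and \cite{ZMWWL} studies random signals by message passing and the replica method. A variational formula has recently been proved for the related spherical perceptron \cite{OAI}, with a fixed bounded potential at a fixed ratio $m/n$. We know of no published sharp constant at high rate for any $p<1$.

We improve the theorem of \cite{WXT} in two ways. First, we prove that $\rho^*(p)-s_p/m$ is of order $R+p\sqrt R$, with absolute constants on both sides. This contains that theorem and gives the optimal order of its redundancy, which decreases with $p$. Second, we find sharp thresholds when $k=o(m)$, where that theorem does not apply. They cover fixed $p<1$, vanishing $p$, and, for fixed $p$, errors with prescribed support and signs. For example, $s_{1/2}\approx1.035\,k/L$, which is $5.6$ times the $l_1$ guarantee of \cite{DT}. We do not determine the exact threshold when both $p$ and $R$ are fixed in $(0,1)$. As in \cite{WXT}, the results concern the global minimizer of (\ref{eq:lp}) and not its computation.

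The main new step bounds how fast the partial sums of a codeword's parity checks can return to zero. The matching construction adapts the successive encoder for sparse regression codes of \cite{VST}. We also use the combination of second moments and concentration from \cite{Frieze}, and Lemma~\ref{lem:iid} is a one-step relative of the iterative constructions in \cite{MZ}. Standard concentration, symmetrization and contraction inequalities are taken from \cite{BLM}, and bounds on Gaussian singular values from \cite{DS}.

\section{Recovery From Arbitrary Errors at Low Rate}
We call the vectors in the range of $A$ codewords. Successful recovery has the following well-known description.

\begin{theorem}[\cite{GN,WXT}]\label{thm:nsp}
We have $s_p\ge s$ if and only if $\|v_T\|_p^p<\|v_{T^c}\|_p^p$ for all nonzero codewords $v$ and all sets $T$ with $|T|\le s$.
\end{theorem}

Let $X\sim N(0,1)$, and define $z=z(p)$ by $E[|X|^p\sgn(z-|X|)]=0$. The threshold of \cite{WXT} is $\rho^*=\rho^*(p)=\Pr[|X|>z]$. As $p$ runs over $[0,1]$, $z$ increases continuously from $0.674\ldots$ to $1.177\ldots$. Put
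\[
\phi(x)=\big|\,|x/z|^p-1\big|,\qquad\text{so that}\qquad E\phi(X)=1-2\rho^*.
\]
Comparing term by term, for any $v\in\mathbf R^m$ and any $T$ we have
\begin{equation}\label{eq:id}
z^{-p}\big(\|v_{T^c}\|_p^p-\|v_T\|_p^p\big)=m-2|T|-\sum_i\phi(v_i)+2\sum_{i\in T\triangle\{j:|v_j|>z\}}\phi(v_i).
\end{equation}
In this section $c$ and $C$ denote positive absolute constants.

\begin{lemma}\label{lem:dev}
If $R\le1/8$, then with probability at least $1-C\ee^{-n}$ every unit vector $u$ satisfies
\[
\frac1m\sum_i\phi((Au)_i)\le1-2\rho^*+C(R+p\sqrt R).
\]
\end{lemma}

\begin{proof}
Write $\phi=\phi_1+\phi_2+\phi_3$, where
\[
\phi_1(x)=(|x/z|^p-1)_+,\qquad
\phi_2(x)=\int_{R^2}^z\mathbf 1\{|x|\le t\}\,p(t/z)^p\frac{dt}t,\qquad
0\le\phi_3(x)\le\mathbf 1\{|x|\le R^2\}.
\]
Let $Z_j=\sup_u\big[\frac1m\sum_i\phi_j((Au)_i)-E\phi_j(X)\big]$.

The function $\phi_1$ is $2p$-Lipschitz. Symmetrization and contraction give $EZ_1\le Cp\sqrt R$. Also $Z_1$ is a $2p/\sqrt m$-Lipschitz function of $A$. Hence $Z_1\le Cp\sqrt R$ with probability at least $1-\ee^{-n}$.

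For each $t$, the slabs $\{a:|\langle a,u\rangle|\le t\}$ have Gaussian measure at most $t$ and form a class of VC dimension at most $Cn$. For such a class, the expected maximal deviation of the empirical measure is at most $C(\sqrt{tR\ln(4/t)}+R\ln(4/t))$ \cite{GK}. Integrating against $p\,dt/t$ over $[R^2,z]$ gives $EZ_2\le Cp\sqrt R$. Moreover $0\le\phi_2\le\min\{1,p\ln_+(z/|x|)\}$, so $\Var\phi_2(X)\le Cp^2$. Talagrand's inequality then gives $Z_2\le2EZ_2+C(p\sqrt R+R)$ with probability at least $1-\ee^{-n}$.

For $\phi_3$, take an $R^3$-net of the sphere with at most $(3/R^3)^n$ points. For a net point $u'$, the probability that $6n$ entries of $Au'$ lie in $[-2R^2,2R^2]$ is at most $\binom m{6n}(2R^2)^{6n}\le R^{6n}$. So, except with probability $2\ee^{-n}$, this happens at no net point and $\|A\|\le4\sqrt m$. If $\|u-u'\|_2\le R^3$, then at most $16mR^2\le2n$ entries of $A(u-u')$ exceed $R^2$ in magnitude. Thus $Z_3\le8R$.
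\end{proof}

For the converse we need a codeword whose entries are independent and slightly non-Gaussian.

\begin{lemma}\label{lem:iid}
Let $\sigma:\mathbf R\to\{\pm1\}$ be measurable and let $\eta=\frac12\sqrt{n/m}$. On an enlarged probability space there are independent standard Gaussian vectors $(X_i)$ and $(G_i)$ such that $(X_i+\eta\sigma(X_i)+G_i)_{i\le m}$ is a codeword with probability at least $1-C/n$.
\end{lemma}

\begin{proof}
Let $(X_i)$ be the first column of $A$, let $A'$ consist of the other columns, and put $w_i=\sigma(X_i)/\sqrt m$. Let $N\sim N(0,1)$ be independent of $A$. With probability at least $1-C/n$ we have $\|A'^Tw\|_2\ge|N+\sqrt n/2|$. In that case choose a unit vector $u$, depending only on $(A'^Tw,N)$, with $w^TA'u=N+\sqrt n/2$. Otherwise let $u$ be a fixed unit vector.

Given $(X_i)$, the matrix $(I-ww^T)A'$ is independent of $(A'^Tw,N)$. Therefore $G=Nw+(I-ww^T)A'u$ is standard Gaussian. In the first case, $A'u=G+(\sqrt n/2)w$.
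\end{proof}

These lemmas give our first main result.

\begin{theorem}\label{thm:low}
There are absolute constants $c,C>0$ such that, for all $p\in(0,1]$ and all $m>n$,
\[
c\,(R+p\sqrt R)\le\rho^*(p)-\frac{s_p}m\le C\,(R+p\sqrt R).
\]
The right inequality holds with probability at least $1-C\ee^{-n}$, and the left with probability at least $1-C/n$.
\end{theorem}

\begin{proof}
The right inequality is trivial for $R>1/8$. Otherwise it follows from Theorem~\ref{thm:nsp}, (\ref{eq:id}) and Lemma~\ref{lem:dev}.

For the left inequality we may assume that $n$ is large. We may also assume that $R$ is below a small absolute constant, because deleting columns of $A$ cannot decrease $s_p$.

Let $\Phi(x)=E\phi((x+X)/\sqrt2)$. Since $\phi_1$ is $2p$-Lipschitz and $\int(\phi-\phi_1)\le Cp$, we have $|\Phi''|\le Cp$. We also have $E|\Phi'(X)|\ge cp$, by compactness. Indeed, $\phi/p$ extends continuously to $p\in[0,1]$ in Gaussian $L^2$, with value $|\ln|x/z||$ at $p=0$, and is never constant. The map $\phi\mapsto\Phi'$ is continuous on that space and vanishes only on constants, as the Hermite expansion shows.

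Consider the codewords that vanish on the first $\lfloor n/2\rfloor$ coordinates. On the other $m'=m-\lfloor n/2\rfloor$ coordinates they form a Gaussian code of dimension $\lceil n/2\rceil$. Apply Lemma~\ref{lem:iid} to this code, with $\sigma$ the sign of $\Phi'$. Then $\eta\asymp\sqrt R$. The variables $V_i=(X_i+\eta\sigma(X_i)+G_i)/\sqrt2$ are i.i.d., and Taylor's formula gives
\[
E\phi(V_1)=E\Phi(X+\eta\sigma(X))\ge1-2\rho^*+cp\sqrt R .
\]
The $\chi^2$-divergence of the law of $V_1$ from $N(0,1)$ is at most $\ee^{\eta^2}-1$. Hence $|EF(V_1)-EF(X)|\le C\sqrt{R\,EF(X)^2}$ for every $F$. In particular $E\phi(V_1)^2\le Cp^2$.

Put $\Delta(t)=\sum_i|V_i|^p\sgn(t-|V_i|)$. The function $E[|X|^p\sgn(t-|X|)]$ vanishes at $t=z$ and has slope at least $c$ nearby. Let $t_\pm=z\pm C_1\sqrt R$ with $C_1$ a large absolute constant. By Chebyshev's inequality, with probability at least $1-C/n$,
\[
\Delta(t_-)<0<\Delta(t_+),\qquad
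\#\{i:t_-\le|V_i|\le t_+\}\le Cm\sqrt R,\qquad
\sum_i\phi(V_i)\ge m'(1-2\rho^*+cp\sqrt R).
\]
Let $s$ be maximal such that the set $T$ of the $s$ largest $|V_i|$ satisfies $\|V_T\|_p^p<\|V_{T^c}\|_p^p$. Then $s_p\le s$, and $\{i:|V_i|>t_+\}\subseteq T\subseteq\{i:|V_i|>t_-\}$. Since $\phi\le Cp\sqrt R$ on $[t_-,t_+]$, the last sum in (\ref{eq:id}) is at most $CpRm$. For small $R$, identity (\ref{eq:id}) in dimension $m'$ now gives $s\le m'(\rho^*-cp\sqrt R)$. Finally, $m/2\le m'\le m(1-R/3)$ and $\rho^*>0.23$.
\end{proof}

Thus $m\ge C(1/\epsilon+p^2/\epsilon^2)n$ suffices to correct a fraction $\rho^*(p)-\epsilon$ of errors. For large $n$, the same condition with a smaller absolute constant is necessary.

\section{Recovery From Arbitrary Errors at High Rate}\label{sec:high}
From now on $m\to\infty$ with
\begin{equation}\label{eq:regime}
k/m\to0,\qquad k/\ln m\to\infty .
\end{equation}
Thus $L\to\infty$ and $k/L\to\infty$. We write w.h.p.\ for ``with probability tending to one''.

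The code is a uniformly distributed $n$-dimensional subspace. We may therefore take it to be the kernel of a $k\times m$ matrix $B$ with i.i.d.\ $N(0,1/k)$ entries. If $s\le k$ and $k/s=O(L)$, then $\ln\binom ms\sim sL$, and a union bound gives w.h.p.
\begin{equation}\label{eq:rip}
\|Bu\|_2\le\Gamma\|u\|_2\quad\text{for all $s$-sparse $u$},\qquad\Gamma=C\sqrt{1+sL/k}.
\end{equation}
Let $g\sim N(0,I_k/k)$ and $I(\theta)=\frac12(\theta-1-\ln\theta)$. For $\theta\in(0,1)$ we have $\Pr[\|g\|_2^2\le\theta]\le\ee^{-kI(\theta)}$, and for fixed $\theta$ this is tight up to a factor $\ee^{o(k)}$. Let $\theta(\tau)\in(0,1]$ be the solution of $I(\theta)=\tau$.

In this section $p\in(0,1)$ is fixed, and constants may depend on the fixed parameters. Define
\begin{equation}\label{eq:tw}
\xi=\frac{2-p}{2-2p},\qquad
\tau_w(p)=\frac12\Big(\frac{2-p}p\,\xi^{1-p}\Big)^{2/(2-p)} .
\end{equation}

\begin{prop}\label{prop:tau}
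The equation
\begin{equation}\label{eq:ts}
\tau=\tau_w(p)\,\theta(\tau)^{p/(2-p)}
\end{equation}
has a unique positive solution $\tau^*(p)$. We have $\tau_w(p)>1/2$. As $p\to1$, $\tau_w(p)\to1/2$ and $\tau^*(p)\to1/(2\ee)$.
\end{prop}

\begin{proof}
The right side of (\ref{eq:ts}) is positive, continuous and decreasing in $\tau$. Both $(2-p)/p$ and $\xi^{1-p}$ exceed $1$ and tend to $1$ as $p\to1$. The limiting equation is $I(\theta)=\theta/2$, whose root is $\theta=1/\ee$.
\end{proof}

Some numerical values are as follows.
\[
\begin{array}{c|ccccc}
p&0.25&0.5&0.75&0.9&\to1\\\hline
\tau^*(p)&2.34&1.035&0.523&0.317&0.184\\
\tau_w(p)&5.27&2.835&1.633&0.982&0.5
\end{array}
\]

We will show that cancelling a unit vector with columns of $B$ costs about $K$ in $l_p^p$-mass, where
\[
\gamma=\frac1\xi\sqrt{\frac{2L}k},\qquad
\beta=\frac{k\xi\gamma^p}p,\qquad
K=\frac{(2-p)\beta}{2L}=\Big(\frac{\tau_wk}L\Big)^{1-p/2}.
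\]
We begin by bounding the progress that one column can make.

\begin{lemma}\label{lem:mgf}
Uniformly in $x\in\mathbf R^k$,
\[
\ln E\exp\big(\beta(\|x\|_2^p-\|x+g\|_2^p)\big)\le(1+o(1))\frac{pL}{2-p}.
\]
\end{lemma}

\begin{proof}
The case $x=0$ is trivial. Let $F(x)=\exp(-\beta\|x\|_2^p)$, $t=\gamma\|x\|_2$ and $\chi=(k+p-2)/k$. The radial form of the Laplacian gives
\[
\frac{\nabla^2F(x)}{2kF(x)}=L\Big(t^{2p-2}-\frac\chi\xi t^{p-2}\Big)\le\chi^{2-2/p}\frac{pL}{2-p}=:\psi ,
\]
with the maximum at $t^p=\chi$. Let $W_u$ be Brownian motion with covariance $uI_k/k$, started at $x\ne0$. It avoids the origin, so by It\^o's formula $\ee^{-\psi u}F(W_u)$ is a nonnegative supermartingale. Hence $EF(x+g)\le\ee^\psi F(x)$.
\end{proof}

The next lemma allows a prescribed set $T_0$, which is needed only in Section~\ref{sec:weak}.

\begin{lemma}\label{lem:lower}
Fix $\tau,\epsilon>0$. Let $s\sim\tau k/L$, and let $T_0$ be a deterministic set of size $O(k/L)$. For $v\in\mathbf R^m$, let $H$ consist of $T_0$ and the positions of the $s$ largest magnitudes outside $T_0$. Then w.h.p.\ every codeword satisfies
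\[
\|v_{H^c}\|_p^p\ge(1-\epsilon)K\,\theta(\tau)^{p/2}\|v_H\|_2^p .
\]
\end{lemma}

\begin{proof}
We may assume that $\|v_H\|_2=1$ and $\|v_{H^c}\|_p^p\le K=O(s^{1-p/2})$. The entries outside $H$ have magnitude at most $s^{-1/2}$. Round each entry of $v$ toward zero to a multiple of $1/(L\sqrt s)$, and call the result $x$. Then $1-C/L\le\|x_H\|_2\le1$, and $u=v-x$ satisfies
\[
\|u\|_\infty\le\frac1{L\sqrt s},\qquad
\|u\|_1\le\frac{|H|}{L\sqrt s}+\frac K{(L\sqrt s)^{1-p}}=o(\sqrt s).
\]
Split $u$ into blocks of $s$ entries in decreasing order of magnitude. By (\ref{eq:rip}), with $\Gamma=O(1)$,
\begin{equation}\label{eq:end}
\|Bx\|_2=\|Bu\|_2\le\Gamma\big(\sqrt s\|u\|_\infty+\|u\|_1/\sqrt s\big)=o(1).
\end{equation}

List the nonzero entries of $x$ outside $H$ as $x_{(1)},x_{(2)},\ldots$ in decreasing order of magnitude, breaking ties by position. Let $x^j$ consist of $x_H$ and the first $j$ of them, and put
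\[
r_j=\|Bx^j\|_2,\qquad D_j=\frac{r_{j-1}^p-r_j^p}{|x_{(j)}|^p}.
\]
The pair $(H,x^j)$ determines $x^0,\ldots,x^j$. There are at most $(2\ee m/s)^{s+j}$ choices for the positions, $(CL)^{|H|}$ for the lattice point $x_H$, and $(2L)^j$ for the other values. So the number of possible pairs is at most $\exp((1+o(1))(s+j)L)$, uniformly in $j$.

Fix $\delta>0$ and let $r_*=\theta((1+3\delta)\tau)^{1/2}$. Consider one deterministic pair and an index $0\le i\le j$. Since $\|x^i\|_2\ge1-C/L$, we have $\Pr[r_i\le r_*]\le\ee^{-(1+2\delta)sL}$. Each $D_l$ uses a new column of $B$. After scaling by $|x_{(l)}|$, Lemma~\ref{lem:mgf} applies to it conditionally on the earlier columns. Since $\beta/K=2L/(2-p)$, Markov's inequality gives
\begin{align}
\Pr\Big[r_i\le r_*,\ \sum_{l=i+1}^jD_l\ge\frac{(1+2\delta)j}K\Big]
&\le\exp\Big(-(1+2\delta)sL-\frac{2(1+2\delta)-p-o(1)}{2-p}\,jL\Big)\nonumber\\
&\le\ee^{-(1+\delta)(s+j)L}.\label{eq:bad}
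\end{align}
Summing over $j$, $i$ and the pairs shows that w.h.p.\ none of these events occurs.

Return to the vector $x$ obtained from $v$. The case $i=j=0$ gives $r_0>r_*$. By (\ref{eq:end}) there is a first $i\ge1$ with $r_i\le r_*$, and $r_i\ge r_{i-1}-\Gamma/\sqrt s\ge r_*-o(1)$. Because the events in (\ref{eq:bad}) fail, all partial sums of the sequence $D_l\mathbf 1\{l>i\}-(1+2\delta)/K$ are nonpositive. Summation by parts against the nonincreasing weights $|x_{(l)}|^p$ yields
\[
r_*^p-o(1)\le r_i^p-\|Bx\|_2^p=\sum_{l>i}|x_{(l)}|^pD_l\le\frac{1+2\delta}K\|v_{H^c}\|_p^p .
\]
It remains to take $\delta$ small.
\end{proof}

The next two lemmas show that the factors $K$ and $\theta(\tau)$ are both attained.

\begin{lemma}\label{lem:greedy}
Fix $\epsilon>0$ and a set $S$ of at least $m/3$ positions. Let $x\in\mathbf R^k$ be independent of the columns of $B$ in $S$. Then w.h.p.\ there is $u$ supported on $S$ with $x+Bu=0$ and $\|u\|_p^p\le(1+\epsilon)K\|x\|_2^p$.
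\end{lemma}

\begin{proof}
Assume $\|x\|_2=1$. Within $S$, reserve $2k$ columns and form $k$ further disjoint groups of $M=\lfloor m/(4k)\rfloor$ columns. Start from $x_0=x$. At step $j$, take the column $b$ of group $j$ that minimizes $\langle b,x_{j-1}\rangle$, and put $x_j=x_{j-1}+\gamma\|x_{j-1}\|_2\,b$.

The ratios $\zeta_j=\|x_j\|_2/\|x_{j-1}\|_2$ are i.i.d.\ copies of a variable $\zeta$ with
\[
\zeta^2=(1-\gamma\alpha)^2+\gamma^2\|g'\|_2^2 .
\]
Here $\alpha$ is the maximum of $M$ independent $N(0,1/k)$ variables, and $g'\sim N(0,I_{k-1}/k)$. Since $E\alpha\sim\sqrt{2L/k}$ and $E\alpha^4=O(L^2/k^2)$,
\[
1-E\zeta^2\sim\frac{4L}{\xi(2-p)k},\qquad
\Var(\zeta^p)\le E(\zeta^2-1)^2=O(L^2/k^2).
\]
Extend the sequence $(\zeta_j)$ indefinitely and let $W=\sum_{j\ge0}(\zeta_1\cdots\zeta_j)^p$. The coefficients used so far have $l_p^p$-mass at most $\gamma^pW$. By Jensen's inequality,
\[
\gamma^pEW\le\frac{\gamma^p}{1-(E\zeta^2)^{p/2}}\sim K .
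\]
We have $W=1+\zeta_1^pW'$, where $W'$ is a copy of $W$ independent of $\zeta_1$. Therefore
\[
\frac{\Var W}{(EW)^2}=\frac{\Var(\zeta^p)}{1-E\zeta^{2p}}=O(L/k),
\]
and $\gamma^pW\le(1+\epsilon/2)K$ w.h.p.

Finally, w.h.p.\ $\|x_k\|_2\le\ee^{-cL}$, and the matrix of reserved columns has least singular value at least $1/3$. These columns then cancel $x_k$ exactly, with $l_p^p$-mass at most $(2k)^{1-p/2}(3\ee^{-cL})^p=o(K)$.
\end{proof}

\begin{lemma}\label{lem:head}
Fix $\tau,\epsilon>0$ and let $s\sim\tau k/L$. Then w.h.p.\ some set $T$ of $s$ positions among the first $m/2$ satisfies $\|B\mathbf 1_T\|_2^2\le(\theta(\tau)+\epsilon)s$.
\end{lemma}

\begin{proof}
Fix $\theta\in(\theta(\tau),1)$. Form $s$ groups of $M=\lfloor m/(2s)\rfloor$ positions, and let $T$ range over the sets with one position in each group. Put $g_T=B\mathbf 1_T/\sqrt s$, and let $Z$ count the sets with $\|g_T\|_2^2\le\theta$.

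Suppose $|T\cap T'|=qs$ and put $t=(1-q)/(1+q)$. Then $\|g_T\|_2^2+\|g_{T'}\|_2^2$ has the law of $(1+q)(\|g_1\|_2^2+t\|g_2\|_2^2)$, where $g_1,g_2$ are independent copies of $g$. Let $a=1/\theta-1$. By Chernoff's bound, both sets are counted with probability at most
\[
\Pr\big[\|g_1\|_2^2+t\|g_2\|_2^2\le(1+t)\theta\big]\le\ee^{-k(J(1)+J(t))},\qquad J(t)=\tfrac12\big(\ln(1+at)-a\theta t\big).
\]
Here $J(0)=0$ and $J(1)=I(\theta)$, and $J'(t)/(1-t)$ is decreasing. It follows that
\[
J(t)\ge(2t-t^2)I(\theta)\ge\frac{2t}{1+t}I(\theta)=(1-q)I(\theta).
\]
Eventually $kI(\theta)\le s\ln M$, so
\[
\frac{EZ^2}{(EZ)^2}\le\ee^{o(k)}\sum_{j=0}^s\binom sjM^{-j}\ee^{kI(\theta)j/s}\le\ee^{o(k)}2^s=\ee^{o(k)}.
\]
Thus $\min_T\|g_T\|_2\le\sqrt\theta$ with probability at least $\ee^{-o(k)}$. This minimum is a $k^{-1/2}$-Lipschitz function of the standard Gaussian matrix $\sqrt kB$. By concentration it is at most $\sqrt\theta+o(1)$ w.h.p.
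\end{proof}

We can now prove the second main result.

\begin{theorem}\label{thm:high}
For fixed $p\in(0,1)$, under (\ref{eq:regime}),
\[
\frac{s_p\ln(m/k)}k\longrightarrow\tau^*(p)\quad\text{in probability}.
\]
\end{theorem}

\begin{proof}
Let $s\sim\tau k/L$. Then
\[
\frac{K\theta(\tau)^{p/2}}{s^{1-p/2}}\longrightarrow\Big(\frac{\tau_w\theta(\tau)^{p/(2-p)}}\tau\Big)^{1-p/2}.
\]
The limit exceeds $1$ for $\tau<\tau^*$ and is below $1$ for $\tau>\tau^*$.

Let $\tau<\tau^*$. Apply Lemma~\ref{lem:lower} with $T_0=\emptyset$ and small $\epsilon$. Every nonzero codeword then satisfies $\|v_{H^c}\|_p^p>s^{1-p/2}\|v_H\|_2^p\ge\|v_H\|_p^p$. Hence $s_p\ge s$ by Theorem~\ref{thm:nsp}.

Let $\tau>\tau^*$. Take $T$ from Lemma~\ref{lem:head}, and apply Lemma~\ref{lem:greedy} to $x=B\mathbf 1_T$ and the second half of the columns. For small $\epsilon$, the codeword $v=\mathbf 1_T+u$ has $\|v_{T^c}\|_p^p<s=\|v_T\|_p^p$. Hence $s_p<s$.
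\end{proof}

Condition (\ref{eq:regime}) lets $k/m$ vanish arbitrarily slowly. The theorem therefore also describes fixed rates close to one: the correctable fraction is asymptotic to $\tau^*(p)(1-R)/\ln\frac1{1-R}$ as $R\to1$.

\section{Recovery From Arbitrary Errors as $p$ Tends to Zero}
Some nonzero codeword has at most $k+1$ nonzero entries, so no decoder corrects more than $k/2$ errors. We now describe how $l_p$-minimization approaches this limit. The new feature is that $s_p$ can be comparable to $k$, so the values of the entries of a codeword matter in the counting as much as their positions.

Assume (\ref{eq:regime}), let $p\to0$, and put $\lambda=pL$. No assumption is made on $\lambda$. In the three lemmas below, $s\le2k/3$ and $s\asymp k/(1+\lambda)$. We write
\[
d=k-s,\qquad\tau=\frac{sL}d,\qquad Q=\frac d{1+\lambda}\,\ee^{-p\tau}s^{-p/2}.
\]
Then $\tau\to\infty$, $p\tau=O(1)$ and $k=o(sL)$. In (\ref{eq:rip}) we have $\Gamma=O(\sqrt\tau)$, so $k\ln\Gamma=o(sL)$.

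Fix a small $\delta>0$ and put $b=\lceil\delta d/(1+\lambda)\rceil\le s$. Constants $c,C$ may depend on $\delta$, but those in $O(\delta)$ do not. Note that $C^p\to1$ and $(s/b)^p\to1$.

\begin{lemma}\label{lem:lower0}
W.h.p.\ every codeword satisfies $\|v_{T^c}\|_p^p\ge(1-O(\delta))Q\|v_T\|_2^p$, where $T$ holds its $s$ largest magnitudes.
\end{lemma}

\begin{proof}
Assume $\|v_T\|_2=1$ and $\|v_{T^c}\|_p^p\le Q$. Put $v^0=v_T$, and split the rest into blocks $v^1,v^2,\ldots$ of $b$ entries in decreasing order of magnitude. Let $x_i=(\sqrt b\|v^i\|_\infty)^p\le1$. Then
\begin{equation}\label{eq:blocks}
\|v_{T^c}\|_p^p\ge b^{1-p/2}\sum_{i\ge2}x_i ,
\end{equation}
so $\sum_ix_i\le C_0:=1+1/\delta$.

Let $h=b/d$ and $J=\min\{\lfloor1/h\rfloor-1,\lfloor\delta^{-2}\rfloor\}$. For $0\le l\le J$ put $r_l=\sum_{i>l}x_i^{1/p}$, which bounds $\sum_{i>l}\|v^i\|_2$. Any $k$ columns of $B$ are linearly independent almost surely, so $r_l>0$. Also $r_l\le C_0x_{l+1}^{1/p-1}$. The integers $a_l=\lfloor\ln(C_0/r_l)\rfloor$ are thus nonnegative and nondecreasing, and
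\begin{equation}\label{eq:ax}
\ee^{-pa_l}\le\ee^px_{l+1}^{1-p}=x_{l+1}+o(1).
\end{equation}
We claim that w.h.p., for all such $v$ and all $l\le J$,
\begin{equation}\label{eq:budget}
F_l:=(d-lb)a_l+b\sum_{i<l}a_i\le(1+\delta)(s+lb)L .
\end{equation}

Fix $a_0,\ldots,a_l$ and the supports of $v^0,\ldots,v^l$. The vector $v^0$ lies on a unit sphere, and $v^i$ lies in a ball of radius $C_0\ee^{-a_{i-1}}$. Take $\ee^{-a_l}$-nets of these sets. Their product has at most $C^k\exp(sa_l+b\sum_{i<l}(a_l-a_i))$ points, each of norm at least $1$. By $Bv=0$ and (\ref{eq:rip}), the net point $v'$ approximating $v^0+\cdots+v^l$ satisfies $\|Bv'\|_2\le C\Gamma\ee^{-a_l}$. For a fixed net point this has probability at most $(C\Gamma\ee^{-a_l})^k$.

Summing over the net and the supports gives $\exp((1+o(1))(s+lb)L-F_l)$. At most $(N+1)^{J+1}$ integer sequences have $F_l=N$. The sum over all sequences violating (\ref{eq:budget}) therefore tends to zero, which proves the claim.

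Equality in (\ref{eq:budget}) for every $l$ holds for the increasing sequence
\[
a_l^*=(1+\delta)\Big(\tau+L\sum_{i=1}^l\frac h{1-ih}\Big)\le(1+\delta)\big(\tau-L\ln(1-(l+1)h)\big).
\]
Let $S_l=\sum_{i<l}(a_i-a_i^*)$. Then (\ref{eq:budget}) reads $S_{l+1}\le(1-\frac b{d-lb})S_l$. Since $S_0=0$ and $d-lb\ge b$, all $S_l$ are nonpositive. By convexity and summation by parts,
\[
\sum_{l=0}^J\ee^{-pa_l}\ge\sum_{l=0}^J\ee^{-pa_l^*}\big(1-p(a_l-a_l^*)\big)\ge\sum_{l=0}^J\ee^{-pa_l^*}
\ge\frac{\ee^{-(1+\delta)p\tau}}h\int_h^{\min\{1,(J+2)h\}}(1-t)^{(1+\delta)\lambda}dt .
\]
Either $(J+2)h\ge1$ or $(J+2)h(1+\lambda)\ge1/\delta$. In both cases the integral is at least $(1-O(\delta))/(1+\lambda)$. Now use (\ref{eq:ax}) and (\ref{eq:blocks}). Omitting $x_1\le1$ costs only a factor $1-O(\delta)$, because the lower bound just obtained is of order $1/\delta$.
\end{proof}

\begin{lemma}\label{lem:head0}
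W.h.p.\ there is a unit vector $u$ with $\|Bu\|_2\le\ee^{-(1-2\delta)\tau}$ that has exactly $s$ nonzero entries, all among the first $m/2$ and all of magnitude at least $1/(2\sqrt s)$.
\end{lemma}

\begin{proof}
Form $s$ groups of $M=\lfloor m/(2s)\rfloor$ positions. Draw $u$ by choosing one position uniformly from each group, giving these positions independent uniform values in $[-2,-1]\cup[1,2]$, and normalizing. Let
\[
\theta=\ee^{-2(1-\delta)\tau},\qquad Z=E_u\exp\big(-\tfrac k2(\theta^{-1}-1)\|Bu\|_2^2\big).
\]
Let $u'$ be an independent copy of $u$ and put $q=\langle u,u'\rangle$. Gaussian integration gives
\[
EZ=\theta^{k/2},\qquad\frac{EZ^2}{(EZ)^2}=E\big(1-(1-\theta)^2q^2\big)^{-k/2}.
\]
We split the last expectation according to the number $j$ of common positions, which is binomial with parameters $s$ and $1/M$.

Suppose $j\le(1-\delta/2)s$. Then $1-q^2\ge\delta/8$, so the integrand is at most $\exp(Ckq^2)$. Given the positions and magnitudes, $q$ is a sum of $j$ terms of size at most $4/s$ with independent signs. If $j\le cs^2/k$ with $c$ small, the conditional expectation is at most $1+Ckj/s^2$. These values of $j$ contribute at most $1+Ck/(sM)=1+o(1)$. Each larger $j$ contributes at most
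\[
\ee^{Ckj/s}\Big(\frac{\ee s}{jM}\Big)^j\le\Big(\frac{Ck\,\ee^{Ck/s}}{sM}\Big)^j\le\ee^{-jL/2},
\]
since $k/s=o(L)$. These terms sum to $o(1)$.

The event $j>(1-\delta/2)s$ has probability at most $2^sM^{-(1-\delta/2)s}$. Condition on $u$ and on the positions and signs of $u'$. Before normalization, $u'$ is uniform on a unit cube in $\mathbf R^s$. If $1-q^2\le t^2$, it lies within $2t\sqrt s$ of a fixed line, which has probability at most $(Ct)^{s-1}$. The integrand is at most $\max\{1-q^2,\theta\}^{-k/2}$. Summing over dyadic $t\ge\sqrt\theta$ bounds its conditional expectation by $C^k\theta^{-(d+1)/2}=\ee^{(1-\delta+o(1))sL}$. So this event also contributes $o(1)$.

By Chebyshev's inequality, $Z\ge\theta^{k/2}/2$ w.h.p. Some $u$ then has $\|Bu\|_2^2\le C\tau\theta\le\ee^{-2(1-2\delta)\tau}$.
\end{proof}

\begin{lemma}\label{lem:greedy0}
W.h.p.\ there are a codeword $v$ and a set $T$ of size $s$ with $\|v_T\|_p^p\ge(1-o(1))s^{1-p/2}$ and $\|v_{T^c}\|_p^p\le(1+O(\delta))Q$.
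\end{lemma}

\begin{proof}
Condition on the first half of the columns. Take $u$ from Lemma~\ref{lem:head0}, with support $T$, and put $x=Bu$. Let $\mathcal F$ be the orthogonal complement of $x$ within the span of the columns in $T$. Then $\mathcal E_0=\mathcal F^\perp$ contains $x$ and has dimension $d'=d+1$. We first cancel $x$ using the projections onto $\mathcal E_0$ of the second half of the columns.

Let $J=\lceil(1-\delta)d'\rceil$. Reserve $2(d'-J)$ of these columns and form $J$ groups of $\lfloor m/(4k)\rfloor$ others. At step $j$, project $x$ and the columns of group $j$ onto $\mathcal E_{j-1}$, and choose the column whose squared cosine with the projection of $x$ is largest. Let $\mathcal E_j$ be the subspace of $\mathcal E_{j-1}$ orthogonal to the chosen column, and let $r_j$ be the length of the projection of $x$ onto $\mathcal E_j$.

Since $L=o(\dim\mathcal E_{j-1})$, the expected largest squared cosine is at least $(2-o(1))L/(d'-j+1)$. Multiplying over the steps gives
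\begin{equation}\label{eq:decay}
Er_j^2\le r_0^2(1-j/d')^{(2-\delta)L},\qquad j\le J.
\end{equation}

The choice at step $j$ depends only on the directions of the projections onto $\mathcal E_{j-1}$. It does not affect their lengths, or the components along the columns chosen earlier. Hence the upper triangular Gram--Schmidt factor $U$ of the chosen columns has the same law as for a $d'\times J$ matrix with i.i.d.\ $N(0,1/k)$ entries. In particular $\|U^{-1}\|\le C$ w.h.p.

W.h.p.\ the matrix of reserved columns has norm at most $C$, and it cancels the $\mathcal E_J$-component of $x$ with coefficients of norm at most $Cr_J$. Cancel what remains by back substitution in $U$. Let $t$ be the full coefficient vector, listed in order of choice with the reserved columns last. It has at most $(1+\delta)d'$ entries. Since $U^{-1}$ is upper triangular, the entries after the $j$th have $l_2$-norm at most $Cr_{\min\{j,J\}}$. H\"older's inequality on blocks of length $b$ gives
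\[
\|t\|_p^p\le C^pb^{1-p/2}Y,\qquad Y=\sum_{0\le l\le(1+\delta)d'/b}r_{\min\{lb,J\}}^p .
\]
By Minkowski's inequality and (\ref{eq:decay}),
\[
(EY^{2/p})^{p/2}\le r_0^p\Big(1+\frac{d'}b\int_0^{1+\delta}\max\{1-a,\delta\}^{(1-\delta/2)\lambda}da\Big)\le(1+O(\delta))\frac{r_0^p\,d}{b(1+\lambda)} .
\]
The probability that $Y$ exceeds this bound by a factor $1+\delta$ is at most $(1+\delta)^{-2/p}\to0$. As $r_0\le\ee^{-(1-2\delta)\tau}$ and $p\tau=O(1)$, we obtain $\|t\|_p^p\le(1+O(\delta))Q$ w.h.p.

Now regard $t$ as a vector in $\mathbf R^m$ and use the unprojected columns. Their $\mathcal F$-components have not been examined, so $x+Bt$ is conditionally a centered Gaussian vector in $\mathcal F$. It equals $-Bu'$ for a centered Gaussian vector $u'$ supported on $T$, and $v=u+u'+t$ is a codeword. For $p\le1/2$, a Gaussian variable with mean $\mu\ne0$ lies in $[-p|\mu|,p|\mu|]$ with probability at most $p$, whatever its variance. So w.h.p.\ all but $\sqrt p\,s$ entries of $v_T$ have magnitude at least $p/(2\sqrt s)$. Since $(p/2)^p\to1$, the bound on $\|v_T\|_p^p$ follows.
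\end{proof}

The three lemmas determine the transition.

\begin{theorem}\label{thm:zero}
Assume (\ref{eq:regime}) and let $p\to0$. Put $\lambda=p\ln(m/k)$, and let $w>0$ solve $(1+\lambda)\,w\,\ee^{\lambda w}=1$. Then
\[
s_p=(1+o(1))\,\frac w{1+w}\,k\quad\text{in probability}.
\]
\end{theorem}

\begin{proof}
The equation gives $1/\ee\le(1+\lambda)w\le1$. Fix $\epsilon\in(0,1/2)$ and choose $s$ with $s/(k-s)\sim(1\pm\epsilon)w$. The lemmas apply to this $s$, and
\[
s^{1-p/2}/Q=(1+\lambda)(s/d)\,\ee^{\lambda s/d}.
\]
With the minus sign, this ratio is at most $1-\epsilon+o(1)$. For small $\delta$, Lemma~\ref{lem:lower0} and the bound $\|v_T\|_p^p\le s^{1-p/2}\|v_T\|_2^p$ give $s_p\ge s$. With the plus sign, the ratio is at least $1+\epsilon-o(1)$, and Lemma~\ref{lem:greedy0} gives $s_p<s$.
\end{proof}

In this regime, $l_p$-minimization attains the optimal $(1-o(1))k/2$ exactly when $p\ln(m/k)\to0$. If instead $p\ln(m/k)\to\infty$, then $s_p\sim\Omega k/(pL)$, where $\Omega=0.567\ldots$ solves $\Omega\ee^\Omega=1$.

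\section{Recovery From Errors With Prescribed Support and Signs}\label{sec:weak}
We now fix the support and signs of $e$ independently of $A$, and require recovery for all magnitudes, as in \cite{WXT}. The threshold is the constant $\tau_w(p)$ of (\ref{eq:tw}).

\begin{theorem}\label{thm:weak}
Fix $p\in(0,1)$ and $\tau>0$, and assume (\ref{eq:regime}). Prescribe a support $T$ with $|T|\sim\tau k/\ln(m/k)$ and a sign pattern on $T$. If $\tau<\tau_w(p)$, then w.h.p.\ (\ref{eq:lp}) recovers every $f$ from every $e$ supported on $T$. If $\tau>\tau_w(p)$, then w.h.p.\ it fails for some $e$ with the prescribed support and signs.
\end{theorem}

\begin{proof}
We have $K/|T|^{1-p/2}\to(\tau_w/\tau)^{1-p/2}$.

Let $\tau<\tau_w$. Apply Lemma~\ref{lem:lower} with $T_0=T$ and $s\sim\tau'k/L$. Since $\theta(\tau')\to1$ as $\tau'\to0$, we can take $\tau'$ and $\epsilon$ so small that w.h.p.\ every nonzero codeword satisfies
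\[
\|v_{T^c}\|_p^p\ge\|v_{H^c}\|_p^p>|T|^{1-p/2}\|v_H\|_2^p\ge\|v_T\|_p^p .
\]
For $e$ supported on $T$, it follows that $\|e+v\|_p^p\ge\|e\|_p^p-\|v_T\|_p^p+\|v_{T^c}\|_p^p>\|e\|_p^p$.

Let $\tau>\tau_w$, and let $e$ have entries $\pm1$ on $T$ with the prescribed signs. Then $\|Be\|_2^2/|T|\to1$ in probability. Lemma~\ref{lem:greedy} with $S=T^c$ gives w.h.p.\ a vector $u$ with $B(e+u)=0$ and $\|u\|_p^p<|T|=\|e\|_p^p$. Write $e+u=Ax$. The residual of $f+x$ is $-u$, so $f$ is not a minimizer.
\end{proof}

At low rate, \cite{WXT} found that this form of recovery tolerates a fraction $2/3$ of errors for every $p<1$, against $1$ for $p=1$. At high rate the comparison is reversed. By Proposition~\ref{prop:tau}, $\tau_w(p)$ exceeds the $l_1$ constant $1/2$ of \cite{DT} for every $p<1$, and there is no jump at $p=1$.

\end{document}
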